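\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Identifiable Sparse Deep Generative Models\\ from a Few Anchor Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse deep generative models, in which each observed feature is a noisy nonlinear function of at most $s$ out of $K$ jointly Gaussian factors. Existing anchor-based proofs that the factors are identifiable use $2K$ anchor features, a matched pair for every factor. We prove that the number of anchors need not grow with $K$. For almost every factor correlation matrix, $2s$ known anchors with nonlinear monotone links identify the number of factors, their correlations, the decoder and the noise distributions, up to the order and signs of the factors. This holds among all Lipschitz decoders that satisfy a nondegeneracy condition and a condition on the sparsity pattern. The noise distributions are arbitrary and the decoder need not be injective. The ratio of factors to features can approach $s/2$, which is optimal. We also treat unknown anchors. There, one nonlinear monotone anchor per correlated factor leaves finitely many solutions, and exactly one among nondegenerate ReLU decoders.
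\end{abstract}

\section{Introduction}

A deep generative model (DGM) explains many observed features through latent factors and a neural network decoder. Scientists who fit such a model often want to interpret its factors, for example as biological processes. This requires identifiability: the distribution of the data must determine the factors.

\citet{moran2022} introduced the sparse DGM, whose factors are correlated Gaussians and whose features each use a subset of the factors. Their identifiability theorem rests on \emph{anchor features}, which use a single factor. Every factor must have two anchors with the same mean function, and the noise must be Gaussian. A model with $K$ factors therefore needs $K$ pairs of replicate measurements.

In this paper we strengthen both parts of that theorem, the one for known anchors and the one for unknown anchors. Earlier proofs have to keep the correlation between factors from obscuring the anchors. Our proofs use the correlation as a source of information.

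First, we show that most factors need no anchor. If each feature uses at most $s$ factors, then $2s$ known anchors in total suffice, however large $K$ is. The anchored factors are correlated with the others, so they act as instruments for them. The result allows decoders that are far from injective, including decoders with more inputs than outputs.

Second, we show that when no anchor is known, one anchor per factor can replace the pair. The role of the second anchor was to separate signal from noise. A nonlinear link and one nonzero correlation already do this, even when the noise distribution is unknown and the model has no other features.

Our contributions are the following.
\begin{itemize}
\item We identify a sparse DGM, including $K$ and the sparsity pattern, from $2s$ known anchors (Theorem~\ref{thm:known} and Corollary~\ref{cor:2s}). The factors are determined up to order and sign, rather than up to arbitrary coordinate-wise maps.
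\item We identify it from one unknown anchor per factor, up to finitely many solutions in general and uniquely for nondegenerate ReLU decoders (Theorem~\ref{thm:unknown}).
\item We show that the attainable ratio of factors to features, our rule for counting anchors, and our bound on the number of solutions are sharp (Proposition~\ref{prop:sharp}).
\end{itemize}

\parhead{Related Work.} Anchors come from linear topic and factor models \citep{arora2013,bing2020}. \citet{moran2022} carried them to DGMs, locating them through a first-order approximation of the covariance matrix. The closest later result is by \citet{moran2026}. They identify $K$, the sparsity pattern, the noise variances, and the factors up to coordinate-wise maps. They allow non-Gaussian factors and also treat negative-binomial data, which we do not. They still require two monotone anchors with proportional links for every factor. \citet{kim2026} recover $K$ and the sparsity pattern from one anchor per factor. They assume that every pair of features sharing a factor is more dependent than every pair that does not, and their theorem does not identify the decoder or the noise.

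A second line of work avoids anchors by constraining the Jacobian of the decoder \citep{zheng2022,zheng2023,matthes2025,zheng2026}. \citet{kivva2022} instead use piecewise affine decoders with Gaussian mixture priors. These results assume some form of injectivity, so they have at most as many factors as features. Our assumption A3 is the span condition of \citet{zheng2022}, and our treatment of piecewise affine maps uses the analytic continuation idea of \citet{kivva2022}.

The proof of Theorem~\ref{thm:known} draws on three further ideas. The anchored factors play the part of the auxiliary variable of \citet{khemakhem2020}, or of a complete instrument \citep{newey2003}, although they are not observed. Each feature depends on them through a dimension reduction subspace \citep{li1991}. Intersecting such subspaces is a standard way to prove that a sparse dictionary is unique \citep{aharon2006}.

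Finally, separating signal from unknown noise is an errors-in-variables problem \citep{reiersol1950,schennach2013}. \citet{gassiat2022} solve it for dependent signals with tails strictly lighter than Gaussian. Our Lemma~\ref{lem:noise} is their argument at the Gaussian boundary, where unbounded network decoders typically lie. At this boundary it leaves one variance per feature undetermined, and much of our work goes into removing that ambiguity. Lemma~\ref{lem:reverse} is a vector form of the Gaussian case of \citet{hoyer2009}.

\section{The Sparse Deep Generative Model}

A data point $x\in\RR^G$ is generated as
\begin{equation}\label{eq:model}
z\sim\N_K(0,C),\qquad x_j=f_j(z)+\epsilon_j,\quad j=1,\dots,G.
\end{equation}
Here $C$ is a positive definite correlation matrix, the decoder $f:\RR^K\to\RR^G$ is Lipschitz, and $z,\epsilon_1,\dots,\epsilon_G$ are independent. The noise distributions are unknown and unrestricted. We move constants into the noise so that $\E f(z)=0$, and we call $Y=f(z)$ the \emph{signal}. The model of \citet{moran2022} has Gaussian noise and $f_j(z)=(f_\theta(w_j\odot z))_j$, for a network $f_\theta$ and masks $w_j$. Any feedforward network with Lipschitz activations is covered.

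Let $S_j$ be the set of coordinates on which $f_j$ depends. The decoder is \emph{$s$-sparse} if $|S_j|\le s$ for all $j$. Feature $j$ is an \emph{anchor} for factor $k$ if $S_j=\{k\}$. We then write $f_j(z)=g_j(z_k)$ and call $g_j$ its \emph{link}. The anchor is \emph{monotone} if $g_j$ is strictly monotone.

\subsection{An example with more factors than features}\label{sec:example}

Take a triangle-free $s$-regular graph on $n$ vertices, with $s\ge2$. Bipartite examples exist for every even $n\ge 2s$. Put a factor on each edge and a feature on each vertex, and let each feature depend on its incident edges, for instance through $f_j(z)=\sum_{k\in S_j}\tanh z_k$. Add $2s$ further factors, each with one anchor $\tanh z_k$. Then
\[
G=n+2s,\qquad K=sn/2+2s .
\]
With $s=10$ and $n=1000$ there are $5020$ factors, $1020$ features and $20$ anchors. Even without noise, $z$ cannot be computed from $x$. We will see that for almost every $C$ the model is identifiable all the same, and so is the posterior of $z$ given $x$.

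\section{Identifiability from a Few Anchors}

We compare two models of the form \eqref{eq:model} that give the same distribution of $x$, and we mark the second with tildes. They may have different numbers of factors. We call them \emph{equivalent} if $K=\wt K$, the noise distributions agree, and
\[
\wt C=\Pi C\Pi^\top,\qquad \wt f(\Pi z)=f(z)\quad\text{for all }z,
\]
for a signed permutation matrix $\Pi$. Equivalent models have the same joint law of $(z,x)$, up to the order and signs of the factors.

\parhead{Starting point.} In linear factor analysis, a factor is pinned down by three anchors, or by two if it is correlated with another factor \citep{bollen1989}. A correlation thus counts as one anchor. We will show that a nonlinear link also counts as one.

\begin{description}
\item[A1. (Anchors)] There is a nonempty set $M$ of factors, and each $k\in M$ has a nonempty set $J_k$ of monotone anchors. Consider two properties of $k$:
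\begin{itemize}
\item[(a)] some link $g_j$ with $j\in J_k$ is not affine;
\item[(b)] $C_{kk'}\ne0$ for some other $k'\in M$.
\end{itemize}
If $|J_k|=1$, both properties hold. If $|J_k|=2$, at least one holds.
\end{description}

\parhead{Roadmap.} Theorem~\ref{thm:known} takes the sets $J_k$ as given and allows $M$ to be small. Theorem~\ref{thm:unknown} takes $M$ to contain all factors and does not assume that the anchors are known. Proposition~\ref{prop:sharp} then describes the limits of both results.

\parhead{Known anchor features.} We need three assumptions to reach the factors outside $M$.

\begin{description}
\item[A2. (Relevance)] For all features $j,l$, the submatrix $C_{M,\,S_j\cup S_l}$ has full column rank.
\item[A3. (Nondegeneracy)] No $f_j$ is constant along a nonzero direction supported on $S_j$.
\item[A4. (Sparsity pattern)] (i) For each factor $k\notin M$ there are features $j\ne l$ with $S_j\cap S_l=\{k\}$. (ii) For distinct factors $k,k'\notin M$ there are features $j,l$ with $k\in S_j$, $k'\in S_l$ and $S_j\cap S_l=\emptyset$.
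\end{description}

A2 says that the anchored factors can shift the inputs of any two features in every direction. A3 says that the gradients of $f_j$ span $\RR^{S_j}$. It rules out a feature such as $\tanh(z_1+z_2)$, which could be read as an anchor for the factor $z_1+z_2$.

A4 weakens the two-anchor assumption. It holds if every factor has two anchors, and their links may be unequal and non-monotone. It also holds in Section~\ref{sec:example}, where no factor outside $M$ has an anchor. There, the two endpoints of an edge give (i). For (ii), any two edges of a triangle-free graph have a pair of distinct, nonadjacent endpoints, one from each edge.

\begin{theorem}\label{thm:known}
Suppose two models \eqref{eq:model} give the same distribution of $x$, and both satisfy A1--A4 with the same anchor sets $(J_k)_{k\in M}$. Then they are equivalent. If $M$ contains all the factors of both models, A1 alone suffices.
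\end{theorem}

\begin{corollary}\label{cor:2s}
Consider $s$-sparse models that satisfy A3 and A4, and in which $2s$ given features are monotone anchors, with non-affine links, for factors $1,\dots,2s$. For each $K$, exclude a Lebesgue-null set of correlation matrices that depends only on $K$ and $s$. Any two of the remaining models with the same distribution of $x$ are equivalent.
\end{corollary}

The proofs are in Appendix~\ref{app:known}. The null set is given by the vanishing of certain minors of $C$. No genericity is asked of the decoder or the noise. If the $2s$ anchors exist but are not given, there are at most $\binom{G}{2s}$ inequivalent solutions in this class, one for each choice of anchors.

\parhead{Proof idea:} We first identify the noise of the anchors. If it were ambiguous, some anchor signal would contain an independent Gaussian summand. For a correlated factor, we show that the inverse link is then an entire function, and that its growth forces it to be affine. Once the noise is known, we may treat $z_M$ as observed. Feature $j$ depends on $z_M$ through a subspace of dimension $|S_j|$, and intersecting these subspaces gives one line per factor. This yields $K$ and the sparsity pattern. It remains to find the covariance of $z$ given $z_M$. Pairs of features with no common factor give its off-diagonal entries, and pairs with one common factor give its diagonal.

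\parhead{Unknown anchor features.} Now let every factor have a monotone anchor. The other features may be dense, and A2 and A4 are not needed.

\begin{description}
\item[A5.] The decoder is either $C^1$ or piecewise affine with finitely many pieces. A1 holds with $M=\{1,\dots,K\}$ and with $J_k$ the set of all monotone anchors of $k$, with one relaxation: a factor with $|J_k|=2$ needs neither property if a third feature depends on it.
\end{description}

\begin{theorem}\label{thm:unknown}
Suppose two models \eqref{eq:model} satisfy A5, possibly with different anchors, and give the same distribution of $x$. Then they have the same number of factors, the same noise distributions and the same signal distribution. At most $\binom GK$ inequivalent models satisfying A5 give this distribution of $x$. The two models are equivalent in each of the following cases:
\begin{itemize}
\item[(i)] both decoders are piecewise affine and the first satisfies A3;
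\item[(ii)] every feature of the first model is a monotone anchor;
\item[(iii)] every factor of the second model has two monotone anchors with proportional links, and in the first model two nonzero signals are proportional only if they belong to monotone anchors.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Case (i) covers ReLU networks with one anchor per factor. Case (ii) includes $G=K$, where the signal fills an open subset of the data space. Case (iii) is the paired-anchor setting of \citet{moran2022} and \citet{moran2026}, for monotone links and now with arbitrary noise. In that setting the anchor condition in A5 excludes only a pair of affine anchors that is independent of all the other features. We need no assumption that compares the sizes of network weights or covariances.

\parhead{Proof idea:} The two signals can differ only by Gaussian noise, which the first model has in excess on some features and the second on others. A dimension count shows that these two sets of features have equal size and consist of anchors of the respective models. Conditionally on the remaining features, each set is then a regression on the other with additive Gaussian noise. This forces a linear Gaussian model, in which A5 determines the noise.

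\parhead{Sharpness.} Call a model \emph{ambiguous} if an inequivalent model gives the same distribution of $x$, retains all its monotone anchors, and enlarges none of the sets $S_j$.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(a)] If $s\ge2$ and $K>sG/2$, every $s$-sparse model is ambiguous.
\item[(b)] Let every feature be a monotone anchor, let every factor have one, and let the noise be Gaussian with positive variances. If A1 fails when $M$ contains all factors and the $J_k$ contain all anchors, the model is ambiguous.
\item[(c)] Theorem~\ref{thm:known} is false without A2.
\item[(d)] The bound $\binom GK$ in Theorem~\ref{thm:unknown} is attained for all $G\ge K\ge2$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. In Section~\ref{sec:example}, $K/G\to s/2$ as $n\to\infty$, which matches part (a).

\parhead{Consequence for the sparse VAE.} \citet{moran2022} fit their model with an identity prior covariance. Corollary~\ref{cor:2s} gets its information from the off-diagonal entries of $C$. A fitting method that relies on it should therefore learn $C$, and should constrain the given anchors to be monotone.

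\section{Discussion}

We showed that correlation between Gaussian factors can take the place of almost all the anchors in a sparse DGM. The number of known anchors that we need is set by the sparsity of the decoder and does not depend on the number of factors.

The results have several limitations. They compare models within the stated classes, and they use the Gaussian prior throughout. With $2s$ unknown anchors we prove only that there are finitely many solutions. We do not know whether $2s$ can be lowered. We also do not know whether A4 can be relaxed to the necessary condition in Appendix~\ref{app:sharp}, that no factor's set of features is contained in another's. Finally, the proofs invert Gaussian smoothing, which is unstable, and they give no rate of estimation.

\appendix
\section{Proofs}

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use the following elementary facts.
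\begin{itemize}
\item[(F1)] A Lipschitz function of a Gaussian vector has an entire moment generating function of order at most two.
\item[(F2)] A Lipschitz image of $\RR^n$ in a space of higher dimension is Lebesgue-null.
\item[(F3)] The law of a nonconstant real Lipschitz function of a nondegenerate Gaussian vector has a nonzero absolutely continuous part. Indeed, by the coarea formula, the preimage of a null set meets the set of nonzero gradients in a null set.
\item[(F4)] A strictly monotone link that maps a nondegenerate Gaussian variable to a Gaussian variable is affine, as one sees by comparing quantiles.
\item[(F5)] For a strictly monotone link $g$, the covariance $\Cov(z_k,g(z_{k'}))=C_{kk'}\E[z_{k'}g(z_{k'})]$ vanishes only if $C_{kk'}=0$.
\end{itemize}

\subsection{Three lemmas on the noise}

\begin{lemma}\label{lem:noise}
Let two models give the same distribution of $x$. Suppose that in each of them every factor has a monotone anchor, and every factor with only one is correlated with another factor. Then there is $d\in\RR^G$ such that
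\begin{equation}\label{eq:balance}
Y+\eta\eqd\wt Y+\wt\eta,\qquad \eta_j\sim\N(0,\max(d_j,0)),\quad\wt\eta_j\sim\N(0,\max(-d_j,0)),
\end{equation}
where the added variables are independent of each other and of the signals. If $d=0$, the noise distributions of the two models agree.
\end{lemma}

\begin{proof}
Let $L(\lambda)=\E e^{\lambda^\top Y}$ and $L_j(\lambda_j)=\E e^{\lambda_jY_j}$. Near the origin, divide the characteristic function of $x$ by the product of its marginal characteristic functions. The noise cancels. By (F1) and analytic continuation,
\[
\wt L(\lambda)=L(\lambda)\prod_j r_j(\lambda_j),\qquad r_j=\wt L_j/L_j,
\]
as meromorphic functions on $\mathbb C^G$.

Suppose $r_j$ has a pole at $\lambda_0$. Then $L(\lambda_0,\lambda_{-j})=0$ for $\lambda_{-j}$ near zero, and hence for all $\lambda_{-j}$. Fourier uniqueness gives $\E[e^{\lambda_0Y_j}\mid Y_{-j}]=0$. If $j$ is not the only monotone anchor of some factor, then $Y_{-j}$ determines $z$ and hence $Y_j$, so this is impossible. Otherwise $Y_j=g_j(z_k)$, and $Y_{-j}$ determines a factor $z_{k'}$ with $\rho=C_{kk'}\ne0$. Then $\E[e^{\lambda_0g_j(z_k)}\mid z_{k'}]=0$. This says that the two-sided Laplace transform of the nonzero function $v\mapsto e^{\lambda_0g_j(v)-v^2/(2(1-\rho^2))}$ vanishes, which is also impossible.

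So $r_j$ has no poles, and by symmetry it has no zeros. By Hadamard's factorization theorem, $r_j$ is the exponential of a polynomial of degree at most two. The signals are centered, so $r_j(\lambda)=e^{d_j\lambda^2/2}$ with $d_j=\Var\wt Y_j-\Var Y_j$. This proves \eqref{eq:balance}. If $d=0$, the characteristic functions of $\epsilon_j$ and $\wt\epsilon_j$ agree away from the isolated zeros of $t\mapsto L_j(it)$, and hence everywhere.
\end{proof}

The next lemma is the reason that one anchor can replace two.

\begin{lemma}\label{lem:affine}
Let $(z_1,z_2)$ be standard bivariate normal with correlation $0<|\rho|<1$. Let $g,g_2$ be continuous and strictly monotone, and let $W=g_2(z_2)+\eta$ with $\eta$ an independent, possibly degenerate, centered Gaussian. Suppose
\[
(g(z_1),W)\eqd(U+N,W'),
\]
where $N$ is a nondegenerate centered Gaussian independent of $(U,W')$. Then $g$ is affine.
\end{lemma}

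We use two classical theorems. Write $\mathcal M(r,h)=\max_{|\zeta|=r}|h(\zeta)|$.
\begin{itemize}
\item \emph{Minimum modulus} \citep[Ch.~I, Theorem~11]{levin1964}. There is an absolute constant $c$ with the following property. If $m$ is entire and $m(0)=1$, then $\log|m|\ge-c\log\mathcal M(2eR,m)$ on $|\zeta|\le R$, outside discs whose radii sum to at most $R/8$.
\item \emph{P\'olya's inequality} \citep[Theorem~2.9]{hayman1964}. There is an absolute constant $c'>0$ such that $\mathcal M(r,F\circ h)\ge\mathcal M(c'\mathcal M(r/2,h),F)$ for entire $F,h$ with $h(0)=0$.
\end{itemize}
In the first theorem, some circle about the origin with radius in $[R/2,R]$ avoids the discs. Dividing by the leading Taylor term gives the following consequence, with an absolute constant $c_*$:
\begin{equation}\label{eq:minmod}
\begin{gathered}
\text{if $m\not\equiv0$ is entire and $|m(\zeta)|=O(e^{\gamma|\zeta|^2})$ with $\gamma>0$,}\\
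\text{then $|m(\zeta)|\ge e^{-c_*\gamma|\zeta|^2}$ on arbitrarily large circles about the origin.}
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
We may assume that $N$ is standard, $g$ is increasing and $g(0)=0$. The density $q(x)=\E\varphi(x-U)$ of $g(z_1)$ is positive on $\RR$. It extends to an entire function with $|q(x)|\le e^{|x|^2/2}$. The distribution function $F$ is therefore entire, with $\log\mathcal M(r,F)=O(r^2)$. The inverse link $h=g^{-1}=\Phi^{-1}\circ F$ is real analytic on $\RR$.

\parhead{Step 1: a family of identities.} For a trigonometric polynomial $\psi$, put
\[
q_\psi(x)=\E[\psi(W')\varphi(x-U)],\qquad m_\psi(\zeta)=\E[\psi(W)\mid z_1=\zeta].
\]
Both functions are entire, and $|m_\psi(\zeta)|\le\|\psi\|_\infty e^{\gamma|\zeta|^2}$ with $\gamma=\rho^2/(2(1-\rho^2))$. If $\psi\ne0$, then $v\mapsto\E\psi(g_2(v)+\eta)$ is a nonzero trigonometric polynomial evaluated at $g_2(v)$, so it does not vanish identically. Gaussian smoothing is injective, so $m_\psi\not\equiv0$. The assumed equality in law gives, for real $x$,
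\begin{equation}\label{eq:family}
\Phi(h(x))=F(x),\qquad q(x)\,m_\psi(h(x))=q_\psi(x).
\end{equation}
These identities extend to the disc of convergence of the Taylor series of $h$ at zero.

\parhead{Step 2: behavior at a singularity.} Suppose this disc has finite radius, and let $x_0$ be a singular point of $h$ on its boundary. Let $x\to x_0$ along the radius, and put $\zeta=h(x)$.

We claim that $|\zeta|\to\infty$. Otherwise $\zeta\to\zeta_0$ along a sequence. Since $\Phi'(\zeta_0)\ne0$, the function $\Phi$ has a local inverse at $\zeta_0$. Its composition with $F$ is holomorphic near $x_0$ and agrees with $h$ near the late terms of the sequence. It therefore continues $h$ across $x_0$, a contradiction.

We use the standard estimate $1-\Phi(\zeta)=(1+o(1))\varphi(\zeta)/\zeta$, which is uniform as $|\zeta|\to\infty$ in $\operatorname{Re}\zeta\ge0$. It shows that $|\Phi|\to\infty$ along the imaginary axis. Since $\Phi(\zeta)\to F(x_0)$, the curve $\zeta$ eventually stays in the right or the left half-plane. Accordingly, $1-F(x)$ or $F(x)$ equals $(1+o(1))\varphi(\zeta)/(\pm\zeta)$. Let $p\ge0$ be the order of vanishing of this entire function at $x_0$. Taking continuous logarithms along the radius gives
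\[
-\zeta^2/2-\log(\pm\zeta)=p\log|x-x_0|+O(1).
\]
Hence $p\ge1$, and eventually $|x-x_0|\le e^{-|\zeta|^2/(4p)}$.

\parhead{Step 3: there is no singularity.} Fix an integer $n>4pc_*\gamma$. Trigonometric polynomials form an infinite-dimensional space, so there is $\psi\ne0$ for which $q_\psi/q$ vanishes to order at least $n$ at $x_0$. By \eqref{eq:family} and Step~2, $|m_\psi(\zeta)|=O(e^{-n|\zeta|^2/(4p)})$ along a curve that meets every large circle. This contradicts \eqref{eq:minmod}. So $h$ is entire.

\parhead{Step 4: growth.} For large $R$ we have $\log\mathcal M(R,\Phi)\ge R^2/4$. P\'olya's inequality for $\Phi\circ h=F$ then gives $\mathcal M(r/2,h)=O(r)$. So $h$ is affine, and hence so is $g$.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $H,\wt H:\RR^n\to\RR^n$ be continuous, and let $\eta,\wt\eta$ be standard Gaussian vectors independent of $W,\wt W$ respectively. If $(H(W)+\eta,\,W)\eqd(\wt W,\,\wt H(\wt W)+\wt\eta)$, then this common law is Gaussian.
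\end{lemma}

\begin{proof}
The laws of $W$ and $\wt W$ are Gaussian convolutions, so they have positive continuous densities $q,\wt q$. For all $a,b\in\RR^n$ we have $q(b)e^{-|a-H(b)|^2/2}=\wt q(a)e^{-|b-\wt H(a)|^2/2}$. Taking logarithms gives, for some function $\alpha$,
\[
a^\top H(b)-b^\top\wt H(a)=\alpha(a)+\beta(b),\qquad\beta(b)=\tfrac12|H(b)|^2-\tfrac12|b|^2-\log q(b).
\]
It follows that $a^\top(H(b)-H(0))=b^\top(\wt H(a)-\wt H(0))$, so $H$ is affine. Setting $a=0$ shows that $\beta$ is affine. Thus $\log q$ is quadratic and $W$ is Gaussian.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

We identify, in turn, the noise of the anchors, the joint law of $(z_M,x)$, the sparsity pattern, the conditional covariance of the factors, and the decoder.

\parhead{Step 1: the noise of the anchors.} Let $J=\bigcup_{k\in M}J_k$. Apply Lemma~\ref{lem:noise} to the submodels with factors $M$ and features $J$. Suppose $d_j\ne0$ for some $j\in J_k$. By symmetry we may take $d_j<0$.

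If $|J_k|=1$, apply Lemma~\ref{lem:affine} to feature $j$ and an anchor of a factor in $M$ that is correlated with $k$. It shows that $g_j$ is affine, contrary to A1.

Otherwise, let $j'$ be any other member of $J_k$. If $d_{j'}\le0$, then \eqref{eq:balance} gives $Y_j$ a conditional density given $Y_{j'}$, although it is a function of $Y_{j'}$. So $d_{j'}>0$. The same argument in the second model rules out two positive values, so $J_k=\{j,j'\}$. The variables $Y_j$ and $\wt Y_{j'}$ have full support, so their links are bijections of $\RR$. After rescaling the two features, Lemma~\ref{lem:reverse} applies with $W=Y_j$ and $\wt W=\wt Y_{j'}$. By (F4), both links are affine in both models. By A1 and (F5), there is $l\in J\setminus J_k$ with $\Cov(Y_{j'},Y_l)\ne0$. The identity
\[
\Var(Y_j)\Cov(Y_{j'},Y_l)=\Cov(Y_j,Y_{j'})\Cov(Y_j,Y_l)
\]
holds in both models, and by \eqref{eq:balance} the three covariances agree between the models. So $d_j=0$, a contradiction.

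Hence $Y_J\eqd\wt Y_J$, and the noise distributions on $J$ agree.

\parhead{Step 2: the law of $(z_M,x)$.} Fix one $j\in J_k$ for each $k\in M$, and choose the signs of the factors so that its link increases in both models. Then $z_k=\Phi^{-1}(F_j(Y_j))$, where $F_j$ is the distribution function of $Y_j$. So $u=z_M$ is the same function of $Y_J$ in both models.

Let $\chi_j$ be the characteristic function of $\epsilon_j$. For bounded measurable $\psi$,
\[
\E[e^{it^\top x_J}\psi(x_{-J})]=\E[e^{it^\top Y_J}\psi(x_{-J})]\prod_{j\in J}\chi_j(t_j).
\]
The expectation on the right therefore agrees between the models for small $t$. It is entire in $t$, so it agrees for all $t$. Thus $(u,Y_J,x_{-J})$ has the same law in both models. Adding the independent noise $\epsilon_J$ shows that $(u,x)$ does too. If $M$ contains all the factors, we go directly to Step~6.

\parhead{Step 3: the number of factors and the sparsity pattern.} Write $z=Au+\xi$, where $A=C_{\cdot M}C_{MM}^{-1}$ and $\xi\sim\N(0,\Sigma)$ is independent of $u$. The rows of $\Sigma$ indexed by $M$ are zero. Let $a_k\in\RR^M$ be row $k$ of $A$. By A2,
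\begin{equation}\label{eq:indep}
\text{the vectors $a_k$, $k\in S_j\cup S_l$, are linearly independent, for all $j,l$.}
\end{equation}
For positive semidefinite $\Omega$, let $T_\Omega$ denote convolution with $\N(0,\Omega)$. It multiplies the distributional Fourier transform by $e^{-p^\top\Omega p/2}$, so it is injective on bounded continuous functions.

Fix $\delta>0$ so that no $\chi_j$ or $\wt\chi_j$ vanishes on $(-\delta,\delta)$. For $|t|<\delta$ put
\[
h_{jt}(z)=\E[e^{itx_j}\mid z]=\chi_j(t)e^{itf_j(z)}.
\]
The features are independent given $z$. By Step~2 and continuity,
\begin{equation}\label{eq:cond}
(T_\Sigma h)(Au)=(T_{\wt\Sigma}\wt h)(\wt Au)\quad\text{for all }u,
\end{equation}
whenever $h=h_{jt}$, or $h=h_{jt}h_{lt'}$ with $j\ne l$. Here $\wt h$ is the corresponding function in the second model.

Fix $j$, and consider the directions $v\in\RR^M$ along which $u\mapsto(T_\Sigma h_{jt})(Au)$ is constant for all $|t|<\delta$. The map $u\mapsto(Au)_{S_j}$ is onto, and $T_\Sigma$ is injective and commutes with translations. So $v$ is such a direction exactly when $f_j$ is constant along $(Av)_{S_j}$. By A3 this means $(Av)_{S_j}=0$. These directions thus form the orthogonal complement of
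\[
V_j=\spn\{a_k:k\in S_j\}.
\]
By \eqref{eq:cond}, $V_j=\wt V_j$ for every $j$.

By \eqref{eq:indep}, $V_j\cap V_l=\spn\{a_k:k\in S_j\cap S_l\}$, and likewise in the second model. For $k\notin M$, A4(i) expresses the line $\RR a_k$ as such an intersection, so it equals some line $\RR\wt a_{k'}$. For $k\in M$, both $a_k$ and $\wt a_k$ are the $k$th unit vector. By symmetry, the two models have the same set of lines.

Every factor belongs to some $S_l$. So \eqref{eq:indep} shows that distinct factors have distinct lines, and that $k\in S_j$ if and only if $a_k\in V_j$. Hence $K=\wt K$, and after relabeling $S_j=\wt S_j$ for all $j$.

Rescale each $\wt z_k$, $k\notin M$, by a nonzero constant so that $\wt A=A$, and adjust $\wt f$ accordingly. For now the rescaled factors need not have unit variance. The functions in \eqref{eq:cond} depend only on the coordinates in $S_j\cup S_l$, and $u\mapsto(Au)_{S_j\cup S_l}$ is onto. So $T_\Sigma h=T_{\wt\Sigma}\wt h$ on all of $\RR^K$. Put $D=\Sigma-\wt\Sigma$ and let $\mathcal F$ be the Fourier transform. Then
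\begin{equation}\label{eq:fourier}
\mathcal F\wt h=e^{-p^\top Dp/2}\,\mathcal Fh
\end{equation}
as distributions on compactly supported test functions.

\parhead{Step 4: $D$ is diagonal.} Let $S_j$ and $S_l$ be nonempty and disjoint, and view $h_{jt}h_{lt'}$ as a tensor product on $\RR^{S_j}\times\RR^{S_l}$. Apply \eqref{eq:fourier} to each of the two functions and to their product. Comparing the results gives
\[
\bigl(e^{-p^\top D_{S_jS_l}q}-1\bigr)\;\mathcal Fh_{jt}(p)\otimes\mathcal Fh_{lt'}(q)=0 .
\]
So $p^\top D_{S_jS_l}q=0$ for all $p$ in the support of $\mathcal Fh_{jt}$ and all $q$ in the support of $\mathcal Fh_{lt'}$.

A bounded continuous function whose Fourier transform is supported in a hyperplane $v^\perp$ is constant along $v$. Indeed, integrating it against a Schwartz function on $v^\perp$ leaves a bounded function of one variable with spectrum in $\{0\}$, which is constant. By A3, the supports of $\mathcal Fh_{jt}$ for $|t|<\delta$ therefore span $\RR^{S_j}$, and likewise for $l$. Hence $D_{S_jS_l}=0$. The rows of $D$ indexed by $M$ vanish, so A4(ii) shows that $D$ is diagonal.

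\parhead{Step 5: $D=0$.} Suppose $D_{kk}\ne0$, so that $k\notin M$. Exchanging the models if necessary, assume $D_{kk}>0$. Choose $j\ne l$ with $S_j\cap S_l=\{k\}$, and abbreviate $h_j=h_{jt}$ and $h_l=h_{lt'}$. Write
\[
D=D_{kk}e_ke_k^\top+D_1-D_2,
\]
where $D_1,D_2$ are nonnegative diagonal matrices whose $k$th entries are zero. Let $T$ denote Gaussian smoothing in coordinate $k$ with variance $D_{kk}$. Then \eqref{eq:fourier} reads $T_{D_1}Th=T_{D_2}\wt h$.

The operators $T_{D_1}$ and $T_{D_2}$ perturb the coordinates independently and leave coordinate $k$ alone. They are therefore multiplicative on the product of a function of $z_{S_j}$ and a function of $z_{S_l}$. Hence
\[
T_{D_1}T(h_jh_l)=T_{D_2}(\wt h_j\wt h_l)=(T_{D_2}\wt h_j)(T_{D_2}\wt h_l)=(T_{D_1}Th_j)(T_{D_1}Th_l)=T_{D_1}(Th_j\cdot Th_l).
\]
By injectivity, $T(h_jh_l)=Th_j\cdot Th_l$.

Since $f_j$ and $f_l$ share only coordinate $k$, we can choose $y\in\RR^K$ so that both are nonconstant on the line $y+\RR e_k$. Let $N\sim\N(0,D_{kk})$. The last identity says that the joint characteristic function of $f_j(y+Ne_k)$ and $f_l(y+Ne_k)$ factorizes near zero. By (F1), these two variables are independent. By (F3), their joint law then has a nonzero absolutely continuous part in the plane. But it lives on a Lipschitz curve, which contradicts (F2). So $D=0$.

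Now $\Cov(\wt z)=AC_{MM}A^\top+\Sigma=C$, so the rescaling constants in Step~3 were $\pm1$. Also, \eqref{eq:fourier} gives $\wt h_{jt}=h_{jt}$.

\parhead{Step 6: the decoder and the noise.} In both cases of the theorem we now have $\wt C=C$, and $\chi_j(t)e^{itf_j(z)}=\wt\chi_j(t)e^{it\wt f_j(z)}$ for all $z$ and all small $t$. So $f_j-\wt f_j$ is constant, and it is zero because both functions are centered. The noise distributions then agree, as at the end of the proof of Lemma~\ref{lem:noise}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:2s}]
Let $M=\{1,\dots,2s\}$. Exclude $C$ if $C_{MM}$ has a zero entry, or if $C_{M,S}$ lacks full column rank for some $S$ with $|S|\le2s$. For all other $C$, A1 and A2 hold and Theorem~\ref{thm:known} applies.

The excluded set is a finite union of algebraic sets, so it suffices to show that each is proper. This is clear for the zero entries. Given $S$, match the elements of $S\setminus M$ to distinct elements of $M\setminus S$. Give the matched pairs correlation $1/2$ and all other pairs correlation zero. The resulting $C$ is positive definite, and $C_{M,S}$ has full column rank.
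\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Lemma~\ref{lem:noise} applies. Let $P$, $Q$ and $R$ be the sets of features with $d_j>0$, $d_j<0$ and $d_j=0$. By \eqref{eq:balance},
\begin{equation}\label{eq:density}
\text{$Y_Q$ has a conditional Lebesgue density given any subvector of $Y_R$.}
\end{equation}
Steps 1--4 show that $P$ and $Q$ are empty.

\parhead{Step 1: counting.} Each factor of the first model has a monotone anchor outside $Q$. If it has only one monotone anchor, this follows from A5 and Lemma~\ref{lem:affine}. If it has two, they cannot both lie in $Q$, because one is a function of the other. Let $B$ contain one such anchor per factor. Similarly, choose a set $\wt B$ for the second model that is disjoint from $P$.

Let $I$ be the set of factors whose anchor in $B$ lies in $P$. Conditioning on $Y_{B\cap R}$ is the same as conditioning on $z_{-I}$. Given $z_{-I}$, the vector $Y_Q$ is a Lipschitz function of $z_I$ and has a density. By (F2), $|Q|\le|I|=|B\cap P|$. By symmetry, $|P|\le|\wt B\cap Q|$. Therefore
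\[
P\subseteq B,\qquad Q\subseteq\wt B,\qquad |P|=|Q|=|I|=:n .
\]
Assume for a contradiction that $n\ge1$.

\parhead{Step 2: conditioning.} No feature $l\in R$ depends on $z_I$. If one did, then for $z_{-I}$ in a nonempty open set, the conditional law of $Y_l$ would have a nonzero absolutely continuous part, by (F3). By \eqref{eq:density}, so would the conditional law of $(Y_l,Y_Q)$ in $\RR^{n+1}$, contrary to (F2).

Thus conditioning on $Y_R$ is the same as conditioning on $z_{-I}$, and the analogous statement holds in the second model. Rescale the features in $P\cup Q$ so that $|d_j|=1$. For almost every value of the coordinates in $R$, \eqref{eq:balance} gives
\begin{equation}\label{eq:slice}
(g(Z)+\eta_P,\;F(Z))\eqd(\wt F(\wt Z),\;\wt g(\wt Z)+\wt\eta_Q).
\end{equation}
Here $Z$ and $\wt Z$ are nondegenerate Gaussian vectors in $\RR^n$. The maps $g,\wt g$ apply the links coordinate-wise, and $F,\wt F$ are restrictions of $f_Q,\wt f_P$. Fix one such value, and put $\phi(a,b)=\E e^{ia^\top g(Z)+ib^\top F(Z)}$. By \eqref{eq:slice},
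\begin{equation}\label{eq:decay}
|\phi(a,b)|\le e^{(|a|^2-|b|^2)/2},\qquad a,b\in\RR^n .
\end{equation}

\parhead{Step 3: the law in \eqref{eq:slice} is Gaussian.} \emph{Suppose first that one decoder is piecewise affine.} By symmetry, let it be the first. Partition $\RR^n$, up to a null set, into finitely many open polyhedra $O_\alpha$ on which $g$ and $F$ equal affine maps $g_\alpha$ and $F_\alpha$. Each $F_\alpha$ is invertible, since $F(Z)$ has a density. Let $p_\alpha$ be the Gaussian density of $F_\alpha(Z)$, and let $H_\alpha=g_\alpha\circ F_\alpha^{-1}$. Then $\phi(a,\cdot)$ is the Fourier transform of
\[
w\mapsto\sum_\alpha\mathbf 1\{w\in F(O_\alpha)\}\,p_\alpha(w)\,e^{ia^\top H_\alpha(w)}.
\]
By \eqref{eq:decay}, this function equals a real analytic function almost everywhere. Choose a ball on which all the indicators are constant, and let $\mathcal A$ index those that equal one. By analytic continuation, the function equals $\sum_{\alpha\in\mathcal A}p_\alpha e^{ia^\top H_\alpha}$ almost everywhere on $\RR^n$. Integrating at $a=0$ gives $|\mathcal A|=1$. So $(g(Z),F(Z))$ is Gaussian.

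\emph{Now suppose both decoders are $C^1$.} We show that $F$ is a homeomorphism of $\RR^n$. By symmetry so is $\wt F$, and then Lemma~\ref{lem:reverse} applies with $H=g\circ F^{-1}$ and $\wt H=\wt g\circ\wt F^{-1}$.

We use the following observation. If $\Psi:\RR^n\to\RR^n$ is $C^1$ and $\Psi(Z)$ has an integrable characteristic function, then $\Psi$ has no critical point. Indeed, $\Psi(Z)$ has a bounded density. A ball of small radius $r$ about a critical point would have probability of order $r^n$ and an image of volume $o(r^n)$.

By \eqref{eq:decay}, the observation applies to $F+\Lambda g$ for every matrix $\Lambda$ of operator norm less than one. Taking $\Lambda=0$ shows that the Jacobian $F'$ is invertible everywhere. Moreover,
\begin{equation}\label{eq:expand}
|g'(z)v|\le|F'(z)v|\quad\text{for all }z,v,
\end{equation}
since otherwise a rank-one $\Lambda$ of norm less than one would give $(F'+\Lambda g')v=0$.

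Next we show that each coordinate $g_k$ of $g$ maps onto $\RR$. If not, then after a shift and a change of sign, which preserve \eqref{eq:decay}, we have $g_k\ge0$. Choose $c_0\ge1$ and $c_1>0$ with $\E e^{\lambda g_k(Z_k)}\le c_0e^{c_1\lambda^2}$ for all real $\lambda$. For $b\ne0$, the function
\[
\omega_b(\zeta)=|b|^{-2}\log\bigl(|\phi(|b|\zeta e_k,b)|/c_0\bigr)
\]
is subharmonic on $\mathbb C$. It is at most $c_1(\operatorname{Im}\zeta)^2$ everywhere, at most $0$ on the closed upper half-plane, and at most $-3/8$ on $[-1/2,1/2]$.

Fix $\kappa>0$. The Poisson inequality in the upper half-plane gives $\omega_b(t+iy)\le-c_2y$ for $|t|\le\kappa+1$ and $0\le y\le1$, where $c_2>0$ depends only on $\kappa$. Averaging over a circle of radius $r\le1$ gives
\[
\omega_b(t)\le-c_2r/\pi+c_1r^2/4,\qquad t\in[-\kappa,\kappa].
\]
For small $r$, the right side is a negative constant that does not depend on $b$. So for every $v\in\RR^n$, the characteristic function $b\mapsto\phi((v^\top b)e_k,b)$ of $F(Z)+vg_k(Z_k)$ is integrable. Hence $F+vg_k$ has no critical point. This fails for $v=-\partial_kF/g_k'$, evaluated at any point where $g_k'\ne0$. So $g$ is a homeomorphism of $\RR^n$.

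Finally, let $z(t)$, $t<t_0$, be a partial lift of a line segment under $F$. By \eqref{eq:expand}, $g(z(t))$ is Lipschitz in $t$, so it converges as $t\to t_0$. Then $z(t)$ converges too, and the lift extends. A local homeomorphism of $\RR^n$ that lifts all line segments is a homeomorphism \citep{plastock1974}. This completes Step~3.

\parhead{Step 4: the linear case.} By Step~3, the signals in $P\cup Q$ are conditionally Gaussian in both models. Let $k\in I$. By Step~2, all features that depend on $k$ lie in $P\cup Q$. By (F4), its monotone anchors are affine, so by A5 it has at least two. Exactly one lies in $P$, because $P\subseteq B$. Since $|Q|=|I|$, the set $Q$ consists of exactly one anchor for each $k\in I$.

Thus exactly two features depend on each $k\in I$. Both are affine anchors, one in $P$ and one in $Q$. By A5, $k$ is correlated with another factor. The same description holds in the second model.

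Fix $j\in P$, and let $k$ be its factor in the first model. Let $j'\in Q$ be its partner in the first model, and $j''\in Q$ its partner in the second. Put $\Gamma=\Cov(Y)$ and $\Delta=\operatorname{diag}(d)$, so that $\Cov(\wt Y)=\Gamma+\Delta$. There are vectors $v$ and $\wt v$, with supports $\{j,j'\}$ and $\{j,j''\}$, such that $\Gamma v=0$ and $(\Gamma+\Delta)\wt v=0$. Then $v^\top\Delta\wt v=0$, which forces $j''=j'$.

Now $\Gamma\wt v=-\Delta\wt v$ is nonzero and supported on $\{j,j'\}$. So $\wt v^\top Y$ is a nonzero multiple of $z_k$ that is uncorrelated with the signal of every other feature. This contradicts (F5). Hence $d=0$, and the signal and noise distributions agree.

\parhead{Step 5: the factors.} The law of $Y_B$ has the same null sets as the product of its marginals. By (F3), it has a nonzero absolutely continuous part in $\RR^K$. It also lives on a Lipschitz image of $\RR^{\wt K}$. So $K\le\wt K$, and by symmetry $K=\wt K$.

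Up to order and signs, the factors of the second model are $\Phi^{-1}(F_j(\wt Y_j))$, $j\in\wt B$, where $F_j$ is the distribution function of the $j$th signal. So the signal distribution and the set $\wt B$ determine the law of $(\wt z,\wt Y)$. This law determines $\wt C$ and, by continuity, $\wt f$. There are $\binom GK$ choices of $\wt B$, which gives the stated bound.

Suppose $\wt B$ consists of monotone anchors of the first model. They anchor distinct factors, since none of their signals is a function of another. The preceding paragraph then applies to both models with the same set, so the models are equivalent. This settles case (ii). In case (iii), take $\wt B$ to contain one anchor from each proportional pair; any choice is allowed now that $P$ is empty. Proportionality is a property of the signal distribution, so these features are monotone anchors of the first model.

In case (i), monotone links are piecewise affine bijections of $\RR$. Let $\tau$ be the map that applies the inverse links of the second model to $f_{\wt B}$. Since $Y\eqd\wt Y$, we have $\tau(z)\eqd\wt z$, and $f=\wt f\circ\tau$ almost everywhere, hence everywhere. Both decoders are injective, so the symmetric construction gives a piecewise affine inverse of $\tau$.

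Change coordinates linearly so that both priors are standard. The change of variables formula on each piece shows that the linear part of $\tau$ on that piece is orthogonal. So $\tau$ and $\tau^{-1}$ are $1$-Lipschitz. Thus $\tau$ is an isometry, and therefore affine. Each $f_j$ with $j\in\wt B$ is then a strictly monotone function of a nonzero linear form in $z$. By A3, that form involves only one factor. So $\wt B$ consists of monotone anchors of the first model. \qed

\subsection{Sharpness of the assumptions: proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\parhead{(a)} Let $N_k=\{j:k\in S_j\}$. Suppose $N_k\subseteq N_{k'}$ for some $k\ne k'$. Replace $z_k$ by the standardized version of $z_k+cz_{k'}$, and rewrite the decoder in the new coordinates. No set $S_j$ grows and no anchor changes. As $c$ varies, the correlation between the two factors takes infinitely many values, so the model is ambiguous.

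If there is no such pair, then every $N_k$ is nonempty, and a factor used by just one feature is the only factor of that feature. Hence
\[
K=\sum_{j=1}^G\sum_{k\in S_j}\frac1{|N_k|}\le G\max(1,s/2)=sG/2 .
\]

\parhead{(b)} A1 can fail at a factor $k$ in three ways.
\begin{itemize}
\item The factor has one anchor, with an affine link. Write $z=z'+\eta e_k$, where $z'\sim\N(0,C-\varepsilon e_ke_k^\top)$ and $\eta\sim\N(0,\varepsilon)$ are independent and $\varepsilon>0$ is small. Move the contribution of $\eta$ into the noise, and standardize $z'_k$.
\item The factor has one anchor $j$ and is independent of the other factors. Split a Gaussian summand $\eta$ off $\epsilon_j$. Take the increasing link that maps $\N(0,1)$ to the law of $g_j(z_k)+\eta$. This link is Lipschitz, by the Gaussian isoperimetric inequality.
\item The factor has two affine anchors and is independent of the other factors. Multiply their slopes by $c$ and $1/c$, with $c\neq1$ close to one, and adjust the two noise variances.
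\end{itemize}
In each case a noise distribution changes and the law of $x$ does not.

\parhead{(c)} Start from any model that satisfies A1 and A3 with $M$ containing all its factors. Add an independent factor $z_k$ and two features with signal $|z_k|-\E|z_k|$. For the second model, replace this link by the increasing link that gives the same signal distribution, which is again Lipschitz. Both models satisfy A1, A3 and A4, and they give the same law of $x$. One link is injective and the other is not, so the models are not equivalent.

\parhead{(d)} Let $\xi\sim\N_K(0,I)$, and let $Y_j=\tanh(b_j^\top\xi)$. Choose the unit vectors $b_1,\dots,b_G$ so that any $K$ are linearly independent and no two are orthogonal. Any $K$ of the variables $b_j^\top\xi$ can serve as the factors. Each choice satisfies A5, and its anchors are exactly the chosen features. The $\binom GK$ models are therefore pairwise inequivalent. \qed

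\end{document}
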